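# Distributionally robust multiobjective optimization without concavity: sharp efficiency bounds for law-invariant risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract** For convex problems with a compact convex ambiguity set, La Torre and Rocca showed that a robust weakly efficient solution is weakly efficient under suitably chosen distributions, provided the criteria are concave in the distribution. Law-invariant risk measures need not be concave in this sense, and we determine how much of the conclusion survives. With $n$ decision variables, nonnegative convex losses and law-invariant coherent risk measures dominated by $\mathrm{CVaR}_\alpha$, it holds up to the factor $G\in[1,n]$ that solves $G-1=(1/\alpha-1)(1-G/n)^n$. No smaller factor works for this class, even for long-only portfolios on a finite sample space. For weakly continuous law-invariant convex risk measures and convex losses of either sign, it holds up to one quarter of the oscillation of the losses. The constant $1/4$ is optimal for $n\ge2$.

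**Keywords** Distributional robustness · Multiobjective optimization · Law-invariant risk measures · Minimax gap · Portfolio optimization

## 1 Introduction

A decision-maker who does not know the distribution of the losses may evaluate each criterion at its worst case over an ambiguity set. It is natural to ask whether the resulting decision is also a good one for some distributions in that set. If so, robust optimization amounts to ordinary optimization under a cautious model.

La Torre and Rocca (2024, Theorem 5.1) give a positive answer in the multiobjective setting. A weakly or properly efficient robust solution retains that property when each criterion is evaluated at a suitable worst-case distribution. Their framework admits general risk measures as criteria, but the theorem requires convexity in the decision and concavity in the distribution. The same structure underlies the scalar results of Shapiro and Kleywegt (2002) for expectations and of Zhu and Fukushima (2009) for Conditional Value-at-Risk (CVaR). See Kuhn et al. (2025) for a survey.

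Concavity in the distribution is a real restriction. Acciaio and Svindland (2013) studied it for law-invariant convex risk measures and proved it in the comonotonic case. In general even quasiconcavity fails, which is why a random decision can reduce risk (Delage et al., 2019). Related questions concern rearrangement invariant norms of mixtures (Montgomery-Smith & Semenov, 1998) and the comparison of coherent with spectral risk measures (Fröhlich & Williamson, 2024). We know of no earlier sharp estimate of the effect of this failure on robust solutions, even with one objective.

This paper gives such estimates. Throughout, the feasible set $X\subset\mathbb R^n$ and the ambiguity set are compact and convex, and the losses are continuous and convex in the decision.

- For nonnegative losses and law-invariant coherent risk measures dominated by $\mathrm{CVaR}_\alpha$, a robust weakly efficient solution is weakly efficient under some distributions up to an explicit factor $G_n(\alpha)$. The corresponding factor for the robust optimal values is $G_{n+1}(\alpha)$. Both are optimal over this class for every $n$ and $\alpha$ (Theorems 5.1 and 6.1).
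- For weakly continuous law-invariant convex risk measures, both errors are at most one quarter of the oscillation of the losses. This is optimal already with three assets and three states (Theorems 5.2 and 6.2).

Section 2 describes the risk measures. Sections 3 and 4 contain an inequality for monotone functions and a minimax lemma. The upper bounds are proved in Sect. 5 and the lower bounds in Sect. 6. Section 7 applies them to portfolios, Sect. 8 discusses their scope, and Sect. 9 concludes.

## 2 Motivating examples

Random variables represent losses, and a law-invariant risk measure is viewed as a function of a compactly supported law $F$ on $\mathbb R$. We write $q_F$ for the quantile function of $F$ and $\mathbb E(F)$ for its mean. A *spectrum* is a nondecreasing function $\sigma:(0,1)\to[0,\infty)$ with integral one, and we put $\rho_\sigma(F)=\int_0^1\sigma q_F$. The normalized law-invariant *convex* risk measures are the functionals

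$$\rho(F)=\sup_{\sigma\in S}\big(\rho_\sigma(F)-\chi(\sigma)\big),\tag{1}$$

where $S$ is a set of spectra and $\chi:S\to[0,\infty)$ has infimum zero. The *coherent* ones are those that admit $\chi=0$ (Kusuoka, 2001; Jouini et al., 2006; Föllmer & Schied, 2016, Sect. 4.5).

We call $\rho$ *continuous* if it is weakly continuous on the laws carried by each compact interval. Concavity and quasiconcavity of $\rho$ always refer to mixtures of laws.

For a tail probability $\alpha\in(0,1)$ and a loss $Y$ with law $F$,

$$\mathrm{CVaR}_\alpha(F)=\frac1\alpha\int_{1-\alpha}^1q_F=\min_{y\in\mathbb R}\Big(y+\frac1\alpha\mathbb E(Y-y)_+\Big)\tag{2}$$

(Rockafellar & Uryasev, 2002).

**Definition 2.1** For $\alpha\in(0,1)$, $\mathcal R_\alpha$ is the class of law-invariant coherent risk measures $\rho\le\mathrm{CVaR}_\alpha$.

Testing on Bernoulli laws with vanishing parameter shows that a coherent $\rho$ belongs to $\mathcal R_\alpha$ only if all its spectra are bounded by $1/\alpha$. The converse is immediate. Such a $\rho$ satisfies $|\rho(F)-\rho(F')|\le\alpha^{-1}\int_0^1|q_F-q_{F'}|$, so it is continuous. Here are some examples.

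- The mean–upper semideviation $\mathbb EY+c\,\mathbb E(Y-\mathbb EY)_+$, with $0\le c\le1$, belongs to $\mathcal R_{1/2}$.
- Any maximum of convex combinations of the mean and of CVaRs with tail probabilities at least $\alpha$ belongs to $\mathcal R_\alpha$. Such maxima arise when several capital requirements must be met at once.
- The measure $\max\{\mathrm{CVaR}_{1/2},\frac12\mathbb E+\frac12\mathrm{CVaR}_{1/4}\}$ is not quasiconcave. The preprint arXiv:2612.14483 exhibits two laws of risk $5/8$ whose equal mixture has risk $37/64$.

We treat vector risk measures componentwise. In the convex lower semicontinuous case this loses no generality (Ararat & Feinstein, 2024).

## 3 Mathematical preliminaries

Let $\Delta_N=\{t\in\mathbb R_+^N:\sum_it_i=1\}$. For $\alpha\in(0,1)$ and $N\ge1$, let $G_N(\alpha)$ be the root in $[1,N]$ of

$$G-1=\kappa\Big(1-\frac GN\Big)^N,\qquad\kappa=\frac1\alpha-1.\tag{3}$$

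The root exists and is unique, because on $[1,N]$ the left side increases from zero and the right side decreases to zero. We have $G_1=1$ and $G_2(\alpha)=2/(1+\sqrt\alpha)$, and $G_N(\alpha)\to N$ as $\alpha\to0$.

Since $(1-G/N)^N$ increases to $e^{-G}$, the sequence $G_N(\alpha)$ increases to the root $G_\infty(\alpha)$ of $(G-1)e^G=\kappa$. Taking logarithms gives

$$G_\infty(\alpha)=\log(1/\alpha)-\log\log(1/\alpha)+o(1)\qquad(\alpha\to0).$$

These constants come from the next lemma. Its right-hand side also appears in the prophet inequality of Hill and Kertz (1983), where $d$ is an optimal stopping value. Here $d$ bounds only the means, and the functions are monotone.

**Lemma 3.1** *Let $N\ge2$ and $d\in[0,1]$. If $f_1,\dots,f_N:(0,1)\to[0,1]$ are nonincreasing and $\int_0^1f_i\le d$ for every $i$, then*

$$J:=\int_0^1\max_if_i\le Nd-(N-1)d^{N/(N-1)}.\tag{4}$$

*Proof* The cases $d=0$ and $d=1$ are trivial, so let $0<d<1$. Replacing $f_i$ by a convex combination of $f_i$ and $1$, we may assume $\int f_i=d$. We make three reductions, none of which decreases $J$.

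First, $f_i(s)=\mathbb P(T>s)$ almost everywhere for some $[0,1]$-valued variable $T$ with mean $d$. A law with mean $d$ is a mixture of laws with mean $d$ carried by at most two points (Kallenberg, 2002, Chap. 14). Since $J$ is convex in each $f_i$, Jensen's inequality lets us replace the $f_i$, one at a time, by functions

$$f_i=(1-h_i)\mathbf 1_{(0,u_i)}+h_i\mathbf 1_{(0,v_i)},\qquad(1-h_i)u_i+h_iv_i=d,$$

where $0\le u_i\le d\le v_i\le1$ and $0<h_i<1$.

Second, call $(d/v)\mathbf 1_{(0,v)}$, for $d\le v\le1$, the *rectangle* of width $v$. Relabel so that $u_1$ is the largest $u_i$. As $h_iv_i\le d$, each $f_i$ is bounded by the maximum of $f_1$ and the rectangle of width $v_i$. We may therefore assume that $f_2,\dots,f_N$ are rectangles.

Third, put $g=\max_{i\ge2}f_i$ and $(u,v,h)=(u_1,v_1,h_1)$. Then

$$J=\int_0^1g+\int_0^u\big(1-\max\{g,h\}\big)+\int_0^v(h-g)_+ .$$

The last two integrands are nondecreasing, so $J$ is convex in $(u,v)$ for fixed $h$. We may thus move $(u,v)$ to an endpoint of the segment $\{(1-h)u+hv=d,\ 0\le u\le v\le1\}$. At an endpoint, either $f_1$ is a rectangle or $v=1$.

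The maximum of $k$ rectangles of widths $w_1\le\dots\le w_k$ has integral

$$kd-d\sum_{i=2}^kw_{i-1}/w_i.\tag{5}$$

If all $N$ functions are rectangles, the $N-1$ ratios in (5) have product $w_1/w_N\ge d$. The arithmetic–geometric mean inequality then gives (4).

If $v=1$, then $(1-u)(1-h)=1-d$, so $u,h\le d$. Let $w_1\le\dots\le w_{N-1}$ be the widths of the rectangles, and put $a=d/w_1$ and $b=w_{N-1}$. Both numbers lie in $[d,1]$, and

$$\int_0^1\min\{f_1,g\}=ua+h(b-u)=ab-(a-h)(b-u)\ge ab-a(1-h)\,b(1-u)=d\,ab.$$

Together with (5), this gives

$$J\le Nd-d\Big(ab+\sum_{i=2}^{N-1}w_{i-1}/w_i\Big).$$

The $N-1$ terms in parentheses have product $d$, and (4) follows in the same way. □

## 4 Multiobjective optimization

The following assumptions hold from now on.

- $X\subset\mathbb R^n$ is nonempty, compact and convex, and $\Omega$ is a compact metric space.
- $\mathcal A$ is a nonempty convex set of probability measures on $\Omega$, compact for the Monge–Kantorovich distance.
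- The losses $\phi_1,\dots,\phi_m:X\times\Omega\to\mathbb R$ are continuous, and convex in $x$.
- $\rho_1,\dots,\rho_m$ are continuous law-invariant convex risk measures.

Let $z_j(x,\mu)$ be the value of $\rho_j$ at the law of $\phi_j(x,\cdot)$ under $\mu$. This law depends affinely on $\mu$. The function $z_j$ is continuous, and convex in $x$. The robust problem of La Torre and Rocca (2024) is

$$\min_{x\in X}\big(Z_1(x),\dots,Z_m(x)\big),\qquad Z_j(x)=\max_{\mu\in\mathcal A}z_j(x,\mu).\tag{DRMP}$$

Each choice of $(\mu_1,\dots,\mu_m)\in\mathcal A^m$ defines a *nominal problem* with objectives $z_j(\cdot,\mu_j)$. When $m=1$ we drop the index $j$.

A point is *weakly efficient* if no feasible point is strictly better in every objective. It is *efficient* if no feasible point is at least as good in every objective and strictly better in one. By convexity, $\bar x$ is weakly efficient for (DRMP) exactly when

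$$\bar x\ \text{ minimizes }\ \sum_{j=1}^m\beta_jZ_j\ \text{ over }X\tag{6}$$

for some $\beta\in\mathbb R^m_+\setminus\{0\}$. The *properly efficient* points are those for which all $\beta_j$ can be taken positive (Geoffrion, 1968).

The next lemma takes the place of the minimax theorem. Its first part rests on the reduction to $n+1$ strategies of Bohnenblust et al. (1950). In the second part, a degree argument removes one more strategy.

**Lemma 4.1** *Let $B=\mathcal A^m$, and let $L,L^+:X\times B\to\mathbb R$ be continuous, and convex in $x$. Let $\bar x$ minimize $\max_{b\in B}L(\cdot,b)$ over $X$, with optimal value $v$. Consider the condition*

$$\sum_{i=1}^Nt_iL(x,b_i)\le L^+\Big(x,\sum_{i=1}^Nt_ib_i\Big)\qquad\text{for all }x\in X,\ t\in\Delta_N,\ b_i\in B.\tag{7}$$

*(i) If (7) holds with $N=n+1$, then some $b\in B$ satisfies $v\le L^+(x,b)$ for all $x\in X$.*

*(ii) If (7) holds with $N=n$, then some $b\in B$ satisfies $L(\bar x,b)\le L^+(x,b)$ for all $x\in X$.*

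*Proof* For $\varepsilon>0$, the compact convex sets $\{x\in X:L(x,b)\le v-\varepsilon\}$, $b\in B$, have empty intersection. By Helly's theorem, so do $n+1$ of them, with repetitions allowed. By the minimax theorem, a convex combination of the corresponding functions exceeds $v-\varepsilon$ on $X$. Letting $\varepsilon\to0$ and using compactness, we obtain $b_1,\dots,b_{n+1}\in B$ and $\pi\in\Delta:=\Delta_{n+1}$ such that

$$\sum_i\pi_if_i(x)\ge v\quad\text{for all }x\in X,\qquad f_i:=L(\cdot,b_i).\tag{8}$$

Put $b(t)=\sum_it_ib_i$. Part (i) follows with $b=b(\pi)$.

Suppose that (ii) fails. For each $t\in\Delta$ there is then $x_t\in X$ with $L^+(x_t,b(t))<L(\bar x,b(t))$, and the same point works in a neighborhood of $t$. A finite partition of unity and the convexity of $L^+$ give a continuous map $\xi:\Delta\to X$ with

$$L^+(\xi(t),b(t))<L(\bar x,b(t))\le v\qquad(t\in\Delta).$$

Condition (7) implies $L\le L^+$, so $\xi(t)\ne\bar x$ for every $t$. A point of the relative boundary $\partial\Delta$ has at most $n$ nonzero coordinates, so (7) also gives

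$$\sum_it_if_i(\xi(t))<v\qquad(t\in\partial\Delta).\tag{9}$$

By (8) and (9), all $\pi_i$ are positive. Since $f_i(\bar x)\le v$, it follows from (8) that $f_i(\bar x)=v$ for all $i$ and that $\bar x$ minimizes $\sum_i\pi_if_i$.

Extend each $f_i$ by $+\infty$ outside $X$. These functions have the same domain, so the subdifferential sum rule applies (Rockafellar, 1970, Theorem 23.8). It gives $g_i\in\partial f_i(\bar x)$ with $\sum_i\pi_ig_i=0$. Put $g(t)=\sum_it_ig_i$. By (9),

$$\langle g(t),\xi(t)-\bar x\rangle<0\qquad(t\in\partial\Delta).\tag{10}$$

The affine map $g$ is injective on $\Delta$. Otherwise it would vanish on a line through $\pi$ in the affine hull of $\Delta$, and hence at a point of $\partial\Delta$, contrary to (10). Thus $K=g(\Delta)$ is an $n$-dimensional simplex in $\mathbb R^n$ with $0$ in its interior.

The continuous field $w(y)=\xi(g^{-1}(y))-\bar x$ satisfies $\langle y,w(y)\rangle<0$ on $\partial K$. The linear homotopy from $w$ to $-\mathrm{id}$ therefore has no zero on $\partial K$. Hence $w$ has degree $(-1)^n$ and vanishes somewhere in $K$. This contradicts $\xi(t)\ne\bar x$. □

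## 5 Main results

We first bound the failure of concavity.

**Proposition 5.1** *Let $F_1,\dots,F_N$ be compactly supported laws, $t\in\Delta_N$ and $F=\sum_it_iF_i$.*

*(i) If $\rho\in\mathcal R_\alpha$ and all $F_i$ are carried by $[0,\infty)$, then $\sum_it_i\rho(F_i)\le G_N(\alpha)\,\rho(F)$.*

*(ii) If $\rho$ has the form (1) and all $F_i$ are carried by one interval of length $k$, then $\sum_it_i\rho(F_i)\le\rho(F)+k/4$.*

*Proof* (i) We may assume $N\ge2$ and $M:=\mathbb E(F)>0$. For a compactly supported law $H$ on $[0,\infty)$ and $a\in(0,1]$, put

$$e_H(a)=\mathbb E(H)-\frac1a\int_0^aq_H=\min_{y\in\mathbb R}\int\Big(w-y+\frac{(y-w)_+}{a}\Big)H(dw).$$

The first expression shows that $e_H$ is nonincreasing, with values in $[0,\mathbb E(H)]$. The second shows that $e_H(a)$ is concave in $H$.

Let $\sigma\in S$, so that $\sigma\le1+\kappa$. Then $(1+\kappa-\sigma)/\kappa$ is a nonincreasing probability density on $(0,1)$. It is therefore a mixture of the uniform densities $a^{-1}\mathbf 1_{(0,a)}$, $a\in(0,1]$. If $a_\sigma$ is the quantile function of the mixing law, then

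$$\rho_\sigma(H)=\mathbb E(H)+\kappa\int_0^1e_H(a_\sigma(s))\,ds.\tag{11}$$

Take any $\sigma_1,\dots,\sigma_N\in S$, and put $a_*=\min_ia_{\sigma_i}$ and $f_i=e_F(a_{\sigma_i}(\cdot))/M$. Using monotonicity in $a$ and then concavity in $H$, we get

$$\sum_it_i\rho_{\sigma_i}(F_i)\le M+\kappa\int_0^1\sum_it_ie_{F_i}(a_*(s))\,ds\le M+\kappa\int_0^1e_F(a_*(s))\,ds=M+\kappa M\int_0^1\max_if_i .$$

Each $f_i$ is nonincreasing with values in $[0,1]$. By (11), its integral is at most

$$d:=\frac{\rho(F)-M}{\kappa M}\in[0,1].$$

Put $G=G_N(\alpha)$ and $r=1-G/N$. The arithmetic–geometric mean inequality gives $Nrd\le r^N+(N-1)d^{N/(N-1)}$. Lemma 3.1 then yields $\int\max_if_i\le Gd+r^N$. Since $\kappa r^N=G-1$,

$$\sum_it_i\rho_{\sigma_i}(F_i)\le M+G(\rho(F)-M)+\kappa r^NM=G\rho(F).$$

Taking the supremum over the $\sigma_i$ proves (i).

(ii) We may assume that all $t_i$ are positive. Let the interval be $[a,a+k]$, and take $\sigma_1,\dots,\sigma_N\in S$. The function $g_i(p)=\int_{1-p}^1\sigma_i$ is concave and nondecreasing, with $g_i(0)=0$ and $g_i(1)=1$. For every law $H$ on the interval,

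$$\rho_{\sigma_i}(H)=a+\int_a^{a+k}g_i\big(H((y,\infty))\big)\,dy.$$

Fix $y$, and put $p_i=F_i((y,\infty))$ and $p=\sum_it_ip_i$. Suppose $p>0$. If $p_i>p$, concavity gives $g_i(p)\ge(p/p_i)g_i(p_i)$, and so

$$g_i(p_i)-g_i(p)\le1-\frac p{p_i}\le\frac{p_i}{4p}.$$

If $p_i\le p$, the left side is nonpositive, so it is again at most $p_i/(4p)$. Hence $\sum_it_i(g_i(p_i)-g_i(p))\le1/4$, and this also holds when $p=0$. Integrating in $y$ gives

$$\sum_it_i\big(\rho_{\sigma_i}(F_i)-\chi(\sigma_i)\big)\le\sum_it_i\big(\rho_{\sigma_i}(F)-\chi(\sigma_i)\big)+\frac k4\le\rho(F)+\frac k4.$$

Taking the supremum over the $\sigma_i$ proves (ii). □

**Theorem 5.1** *In problem (DRMP), assume $\phi_j\ge0$ and $\rho_j\in\mathcal R_{\alpha_j}$ for every $j$. Let $\bar x$ be weakly efficient, with weights $\beta$ as in (6).*

*(i) There exist $\bar\mu_1,\dots,\bar\mu_m\in\mathcal A$ such that*

$$\sum_j\beta_jz_j(\bar x,\bar\mu_j)\le\sum_j\beta_j\,G_n(\alpha_j)\,z_j(x,\bar\mu_j)\qquad\text{for all }x\in X.\tag{12}$$

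*In particular, no $x\in X$ satisfies $G_n(\alpha_j)z_j(x,\bar\mu_j)<z_j(\bar x,\bar\mu_j)$ for every $j$.*

*(ii) There exist $\hat\mu_1,\dots,\hat\mu_m\in\mathcal A$ such that*

$$\sum_j\beta_jZ_j(\bar x)\le\sum_j\beta_j\,G_{n+1}(\alpha_j)\,z_j(x,\hat\mu_j)\qquad\text{for all }x\in X.\tag{13}$$

*Proof* For $b=(\mu_1,\dots,\mu_m)$, put

$$L(x,b)=\sum_j\beta_jz_j(x,\mu_j),\qquad L^+(x,b)=\sum_j\beta_jG_N(\alpha_j)z_j(x,\mu_j).$$

Then $\max_bL(x,b)=\sum_j\beta_jZ_j(x)$, and (7) holds by Proposition 5.1(i). Apply Lemma 4.1(ii) with $N=n$ to get (12), and Lemma 4.1(i) with $N=n+1$ to get (13). □

For the additive estimate we use the oscillation that appears in Eq. (52) of La Torre and Rocca (2024):

$$\tilde k_j=\max_{x\in X,\ \omega,\omega'\in\Omega}|\phi_j(x,\omega)-\phi_j(x,\omega')|.$$

**Theorem 5.2** *Under the assumptions of Sect. 4, let $\bar x$ be weakly efficient for (DRMP), with weights $\beta$ as in (6). There exist $\hat\mu_1,\dots,\hat\mu_m\in\mathcal A$ such that*

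$$\sum_j\beta_jz_j(\bar x,\hat\mu_j)\le\sum_j\beta_jZ_j(\bar x)\le\sum_j\beta_j\Big(z_j(x,\hat\mu_j)+\frac{\tilde k_j}4\Big)\qquad\text{for all }x\in X.$$

*Proof* Take $L$ as above and $L^+=L+\sum_j\beta_j\tilde k_j/4$. Proposition 5.1(ii) gives (7), and Lemma 4.1(i) applies. □

These theorems locate the robust frontier relative to the family of all nominal frontiers.

**Corollary 5.1** *Let $y\in\mathbb R^m$. Suppose that for every $(\mu_1,\dots,\mu_m)\in\mathcal A^m$ some $x\in X$ satisfies $z_j(x,\mu_j)\le y_j$ for all $j$. Then some $x\in X$ satisfies $Z_j(x)\le y_j+\tilde k_j/4$ for all $j$. If moreover $\phi_j\ge0$ and $\rho_j\in\mathcal R_{\alpha_j}$ for all $j$, then some $x\in X$ satisfies $Z_j(x)\le G_{n+1}(\alpha_j)y_j$ for all $j$.*

*Proof* Let $y'$ be either vector of claimed bounds. Theorem 5.2 or Theorem 5.1(ii) gives $\min_X\langle\beta,Z\rangle\le\langle\beta,y'\rangle$ for every $\beta\in\mathbb R^m_+$. The set $Z(X)+\mathbb R^m_+$ is closed and convex, so it contains $y'$ by separation. □

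We next identify when the conclusion of La Torre and Rocca holds exactly, including the requirement that the distributions be worst cases. The sufficiency part is a routine use of the minimax theorem of Sion (1958).

**Proposition 5.2** *(i) Suppose every $\rho_j$ is quasiconcave and (6) holds. Then there exist $\bar\mu_j\in\mathcal A$ such that $\bar x$ minimizes $\sum_j\beta_jz_j(\cdot,\bar\mu_j)$ over $X$, and $z_j(\bar x,\bar\mu_j)=Z_j(\bar x)$ whenever $\beta_j>0$.*

*(ii) For every continuous $\rho$ of the form (1) that is not quasiconcave, this conclusion fails in some problem with $m=n=1$.*

*Proof* (i) Let $v$ be the optimal value in (6). The function $\beta_1z_1(x,\mu)+\sum_{j\ge2}\beta_jZ_j(x)$ is continuous, convex in $x$ and quasiconcave in $\mu$. By Sion's theorem, we can replace $Z_1$ by some $z_1(\cdot,\bar\mu_1)$ without changing the minimum. Repeating this for $j=2,\dots,m$ gives

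$$v=\min_x\sum_j\beta_jz_j(x,\bar\mu_j)\le\sum_j\beta_jz_j(\bar x,\bar\mu_j)\le\sum_j\beta_jZ_j(\bar x)=v.$$

Both assertions follow.

(ii) Take a segment of laws on which quasiconcavity fails. By continuity it contains a subsegment $(F_t)_{0\le t\le1}$ with $\rho(F_0)=\rho(F_1)=v>\rho(F_t)$ for $0<t<1$. Let $I$ be a compact interval carrying these laws. Put $X=[-1,1]$, $\Omega=\{-1,1\}\times I$ and $\phi(x,(s,y))=y+sx$. Let $\mathcal A$ consist of the measures

$$\mu^t=(1-t)\,\delta_{-1}\otimes F_0+t\,\delta_1\otimes F_1,\qquad0\le t\le1.$$

Then $z(x,\mu^0)=v-x$, $z(x,\mu^1)=v+x$ and $Z(0)=v$, so $0$ is the robust solution. Its only worst cases are $\mu^0$ and $\mu^1$, and it is optimal for neither. □

## 6 Optimality of the constants

The lower bounds use a market in which each asset is exposed to its own rare event. The events have very different probabilities, and the risk measure inspects each probability scale separately.

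**Lemma 6.1** *Let $N\ge2$, $\alpha\in(0,1)$ and $0<\Gamma<G_N(\alpha)$. There exist a finite set $\Omega$, a polytope $\mathcal A$ of distributions, a loss $\psi(x,\omega)$ that is linear in $x$ and nonnegative on $\mathbb R^N_+$, a risk measure $\rho\in\mathcal R_\alpha$ and a number $\gamma>1$ such that:*

*(a) $Z(x)\ge\gamma\sum_ix_i$ for all $x\in\mathbb R^N_+$;*

*(b) for every $\mu\in\mathcal A$, some $x\in\Delta_N$ satisfies $\Gamma z(x,\mu)<1$.*

*Proof* Put $G=G_N(\alpha)$ and $r=1-G/N\in(0,1)$. Define

$$c_k=1+\kappa r^{N-k}\quad(1\le k\le N),\qquad p_k=(1-r)r^{k-1}\quad(k<N),\qquad p_N=r^{N-1}.$$

Since $\sum_{i\ge k}p_i=r^{k-1}$, we have

$$\sum_ip_i+(c_k-1)\sum_{i\ge k}p_i=c_1\qquad\text{for every }k.\tag{14}$$

Moreover, by (3),

$$\sum_kc_kp_k=1+\kappa r^{N-1}\big(N(1-r)+r\big)=1+\kappa r^N+G\kappa r^{N-1}=Gc_1.$$

The positive numbers $\pi_k=c_kp_k/(Gc_1)$ therefore sum to one.

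Fix $0<\varepsilon\le\alpha$, and let $\Omega=\{0,1,\dots,N\}$. Let $\mathcal A=\{\mu^t:t\in\Delta_N\}$, where $\mu^t$ gives mass $t_i\varepsilon^i$ to each state $i\ge1$ and the remaining mass to state $0$. Define

$$\psi(x,0)=0,\qquad\psi(x,i)=\varepsilon^{-i}y_i,\qquad y_i:=\frac{x_i}{c_i\pi_i},$$

and

$$\rho=\max_{1\le k\le N}\big((1-\theta_k)\mathbb E+\theta_k\mathrm{CVaR}_{\varepsilon^k}\big),\qquad\theta_k=(c_k-1)\varepsilon^k\in(0,1).$$

The spectrum of the $k$th term is bounded by $c_k\le1/\alpha$, so $\rho\in\mathcal R_\alpha$.

When $t$ is the $k$th vertex of $\Delta_N$, the loss is $\varepsilon^{-k}y_k$ with probability $\varepsilon^k$ and zero otherwise. The $k$th term of $\rho$ then equals $(c_k-\theta_k)y_k\ge(1-\varepsilon)x_k/\pi_k$. Hence

$$Z(x)\ge(1-\varepsilon)\max_k\frac{x_k}{\pi_k}\ge(1-\varepsilon)\sum_kx_k.\tag{15}$$

Now let $t,x\in\Delta_N$, and put $C=\max_i1/(c_i\pi_i)$, which does not depend on $\varepsilon$. By subadditivity of CVaR, under $\mu^t$ we have

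$$\varepsilon^k\,\mathrm{CVaR}_{\varepsilon^k}(\psi(x,\cdot))\le\sum_i\min\{\varepsilon^k,t_i\varepsilon^i\}\,\varepsilon^{-i}y_i\le\sum_{i\ge k}t_iy_i+C\varepsilon.$$

Consequently,

$$z(x,\mu^t)\le\max_k\Big(\sum_it_iy_i+(c_k-1)\sum_{i\ge k}t_iy_i\Big)+\kappa C\varepsilon.\tag{16}$$

If some $t_i$ vanishes, investing everything in asset $i$ has risk zero. Otherwise choose

$$x_i=s\,\frac{\pi_i^2}{t_i},\qquad s=\Big(\sum_i\frac{\pi_i^2}{t_i}\Big)^{-1}.$$

Then $x\in\Delta_N$, and $s\le1$ by the Cauchy–Schwarz inequality. Also $t_iy_i=sp_i/(Gc_1)$. By (14) and (16), in both cases

$$\min_{x\in\Delta_N}z(x,\mu^t)\le\frac1G+\kappa C\varepsilon.\tag{17}$$

Choose $\gamma>1$ with $\gamma\Gamma<G$, and multiply $\psi$ by $\gamma/(1-\varepsilon)$. Then (15) gives (a), and (17) gives (b) once $\varepsilon$ is small enough. □

**Theorem 6.1** *There are instances of (DRMP) with finite $\Omega$, a simplex $X$ and nonnegative affine losses that have the following properties.*

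*(i) Let $n\ge2$, $m\ge1$ and $0<\Gamma<G_n(\alpha)$. There is an instance in $\mathbb R^n$, with all $\rho_j\in\mathcal R_\alpha$, that has a properly efficient point $\bar x$ with $z_j(\bar x,\cdot)\equiv1$ for all $j$. For every $(\mu_1,\dots,\mu_m)\in\mathcal A^m$, some $x\in X$ satisfies*

$$\Gamma z_1(x,\mu_1)<1,\qquad z_j(x,\mu_j)=0\quad(j\ge2).$$

*(ii) Let $n\ge1$ and $0<\Gamma<G_{n+1}(\alpha)$. There is an instance in $\mathbb R^n$, with $m=1$ and $\rho\in\mathcal R_\alpha$, such that*

$$\Gamma\min_{x\in X}z(x,\mu)<\min_{x\in X}Z(x)\qquad\text{for every }\mu\in\mathcal A.$$

*(iii) Let $m\ge1$ and $0<\Gamma_j<G_\infty(\alpha_j)$ for all $j$. In a sufficiently large dimension there is an instance, with $\rho_j\in\mathcal R_{\alpha_j}$, whose efficient frontier is $\Delta_m$. For every efficient $\bar x$ and every $(\mu_1,\dots,\mu_m)\in\mathcal A^m$, some $x\in X$ satisfies $\Gamma_jz_j(x,\mu_j)\le z_j(\bar x,\mu_j)$ for all $j$.*

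*Proof* (i) Apply Lemma 6.1 with $N=n$, and use its risk measure for every objective. Put

$$X=\Big\{x\in\mathbb R^n_+:\sum_ix_i\le1\Big\},\qquad\phi_1=\psi+1-\sum_ix_i,\qquad\phi_j=1-\sum_ix_i\quad(j\ge2).$$

At $\bar x=0$ all losses equal one. By (a) and translation invariance, $Z_1(x)\ge1+(\gamma-1)\sum_ix_i$. Thus $\bar x$ minimizes $Z_1+\frac{\gamma-1}m\sum_{j\ge2}Z_j$ and is properly efficient. The point provided by (b) for $\mu_1$ has the required properties.

(ii) Apply Lemma 6.1 with $N=n+1$, and identify $X=\Delta_{n+1}$ with a simplex in $\mathbb R^n$.

(iii) Choose $N\ge2$ with $G_N(\alpha_j)>\Gamma_j$ for all $j$. Let $\Omega_j,\mathcal A_j,\psi_j,\rho_j$ be given by Lemma 6.1. On $\Omega=\prod_j\Omega_j$, let $\mathcal A$ consist of the distributions whose $j$th marginal lies in $\mathcal A_j$ for every $j$.

A decision consists of blocks $(x_0^j,x^j)\in\mathbb R_+\times\mathbb R_+^N$ whose budgets $b_j=x^j_0+\sum_ix^j_i$ sum to one. Put $\phi_j=x^j_0+\psi_j(x^j,\omega_j)$. By (a), $Z_j\ge b_j$, with equality exactly when $x^j=0$. The efficient points are therefore those with $x^j=0$ for every $j$, and at such a point $z_j\equiv b_j$.

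Given $\mu_1,\dots,\mu_m$, invest each budget $b_j$ in the portfolio that (b) provides for the $j$th marginal of $\mu_j$. Positive homogeneity gives $\Gamma_jz_j\le b_j$ for all $j$. □

**Remark 6.1** By (i), no single factor $G_n(\alpha_j)$ in (12) can be lowered, however much the others are raised. The losses $\phi_j$ with $j\ge2$ are deterministic there, so their risk measures may be chosen freely. For $n=1$ the factor is $1$, which is trivially optimal. By (ii), the factor in (13) is optimal, and zero objectives can be added to cover any $m$. By (iii), the dimension-free factors can be approached in all objectives at once, along the whole frontier.

**Theorem 6.2** *For every $\delta>0$ there is an instance with $m=1$, $n=2$, three states, an affine loss with $\tilde k=1$ and a continuous law-invariant convex risk measure, in which a robust solution $\bar x$ satisfies*

$$z(\bar x,\mu)-\min_{x\in X}z(x,\mu)\ge\frac14-\delta\qquad\text{for every }\mu\in\mathcal A.$$

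*Proof* Let $0<\varepsilon\le\min\{1/2,\delta/2\}$ and

$$\rho=\max\Big\{\mathrm{CVaR}_\varepsilon,\ \mathrm{CVaR}_{\varepsilon^2}-\frac12\Big\}.$$

Its spectra are bounded, so $\rho$ is continuous. On $\Omega=\{0,1,2\}$, let $\mathcal A$ consist of the distributions

$$\mu^t=\big(1-t\varepsilon-(1-t)\varepsilon^2,\ t\varepsilon,\ (1-t)\varepsilon^2\big),\qquad0\le t\le1.$$

Let $X=\Delta_3$, identified with a triangle in $\mathbb R^2$. The three assets have losses

$$Y^1=\big(\tfrac14,\tfrac14,\tfrac54\big),\qquad Y^2=\big(-\tfrac14,\tfrac34,\tfrac34\big),\qquad Y^3=\big(\tfrac12-\varepsilon,\tfrac12,1\big).$$

Then $\tilde k=1$, and every portfolio loss $Y$ satisfies $Y(1)+Y(2)=3/2$. Its risk is at least $Y(1)$ under $\mu^1$ and at least $Y(2)-1/2$ under $\mu^0$. Hence $Z\ge1/2$ on $X$.

Take $y=Y^i(0)$ in (2), or bound CVaR by the largest loss. Under $\mu^t$ this gives the following upper bounds.

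| Asset | $\mathrm{CVaR}_\varepsilon$ | $\mathrm{CVaR}_{\varepsilon^2}-\frac12$ |
|---|---|---|
| $Y^1$ | $\frac14+\varepsilon$ | $\frac34-t$ |
| $Y^2$ | $t-\frac14+\varepsilon$ | $\frac14$ |
| $Y^3$ | $\frac12-\varepsilon+t\varepsilon+(1-t)\varepsilon(\frac12+\varepsilon)\le\frac12$ | $\frac12$ |

The third asset is therefore a robust solution. Its risk is at least $1/2-\varepsilon$ under every distribution, by monotonicity. The first asset has risk at most $1/4+\varepsilon$ when $t\ge1/2$, and so does the second when $t\le1/2$. The difference is at least $1/4-2\varepsilon$. □

**Remark 6.2** Without positive homogeneity, no factor depending only on $n$ works in (13). Keep the distributions $\mu^t$ from the last proof, and take two assets with losses $(0,1,0)$ and $(0,0,8)$. Let

$$\rho=\max\big\{\mathbb E,\ \mathrm{CVaR}_\varepsilon-\tfrac14,\ \mathrm{CVaR}_{\varepsilon^2}-3\big\}.$$

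Then $Z(x)\ge\max\{x_1-\frac14,8x_2-3\}\ge\frac14$ on $\Delta_2$. Under $\mu^t$, the portfolio $(1-t,t)$ has mean at most $\varepsilon/4+2\varepsilon^2$, $\mathrm{CVaR}_\varepsilon$ at most $1/4+2\varepsilon$, and $\mathrm{CVaR}_{\varepsilon^2}$ at most $1+8t(1-t)\le3$. Its risk is thus at most $2\varepsilon$.

## 7 Applications

Consider portfolios with nonnegative losses, such as credit losses or insurance claims, evaluated by risk measures in $\mathcal R_\alpha$. Some values of the constants, rounded to two decimals, are as follows.

| $\alpha$ | $G_2$ | $G_3$ | $G_{10}$ | $G_\infty$ |
|---|---|---|---|---|
| 0.5 | 1.17 | 1.21 | 1.26 | 1.28 |
| 0.05 | 1.63 | 1.91 | 2.33 | 2.52 |
| 0.01 | 1.82 | 2.29 | 3.17 | 3.63 |

Suppose that every criterion is a mean–upper semideviation as in Sect. 2. Suppose also that a vector of risk limits can be met in each nominal problem, by a portfolio adapted to that problem. By Corollary 5.1, a single portfolio meets these limits, enlarged by 28%, under all distributions in $\mathcal A$. This holds for any number of assets and criteria and for any compact convex ambiguity set.

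For $m=1$, Theorem 6.1(i) has an insurance interpretation. The point $\bar x=0$ stands for paying a sure premium of one, and it is the unique robust decision. Yet under every distribution in $\mathcal A$, including all mixtures of the extreme models, some uninsured position has risk below $1/\Gamma$. With ten risky assets and $\alpha=0.01$, one can take $\Gamma=3.17$.

## 8 Discussion

La Torre and Rocca (2024) measure the loss of efficiency against a prescribed nominal model, and their estimates involve the diameter of the ambiguity set. Here the nominal model is chosen after the robust solution. The remaining error comes entirely from the failure of quasiconcavity, by Proposition 5.2, and our bounds on it do not involve the diameter.

The distributions in Theorems 5.1 and 5.2 need not be worst cases at $\bar x$. This is why the identity $G_1=1$ is consistent with Proposition 5.2(ii).

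The constants are optimal over classes of risk measures. The extremal measures depend on the desired accuracy, and a particular risk measure may admit a smaller constant. The example in Theorem 6.2 is not coherent, and we have not determined the best additive constant within the coherent class.

## 9 Conclusion

In convex distributionally robust multiobjective problems, concavity in the distribution can be dropped at an explicit cost. For nonnegative losses and risk measures in $\mathcal R_\alpha$, the worst-case cost is exactly the factor $G_n(\alpha)$ for solutions and $G_{n+1}(\alpha)$ for values. For continuous law-invariant convex risk measures it is at most one quarter of the oscillation of the losses, and this is optimal for $n\ge2$. All the lower bounds arise in long-only portfolio problems with finitely many states.
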